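\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\top}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{\bf Optimal Weight Functions for Doubly Robust Calibration and the Cost of Tuning Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented inverse probability weighting (AIPW) and generalized entropy calibration (GEC) contain a free weight function $q$, which Kwon, Kim and Qiu (2025) tune within a parametric class to lower the variance under the outcome model. We optimize over all weight functions and determine what the tuning costs. The outcome model is linear, with $p$ coefficients and a known working variance, and the covariates have a continuous density with compact connected support. For AIPW, an explicit $2p$-parameter family reaches the infimum. Under nondegeneracy conditions, a slightly wrong propensity model with covariate imbalance $a$ permits a variance reduction of exact order $\|a\|^{1/2}$, and we find the constant. Under a correct propensity model, however, the tuned estimator has an explicit limit law at the rate $N^{-1/4}$, which is nonzero for suitable misspecified outcomes. Requiring $\max q/\min q\le K$ gives the sharp rate $\min(K^{1/3}N^{-1/2},N^{-1/4})$. GEC behaves differently for a class of entropies that includes empirical likelihood and exponential tilting. For a generic true propensity score, however close to the working model, its optimal variance is the least among all calibration weights in the domain of the entropy. The fully tuned GEC estimator is no longer doubly robust.
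\end{abstract}

\section{Introduction}

Weighting is a standard correction for nonresponse when data are missing at random. The weights may be justified by a response propensity (RP) model or, through covariate balance, by an outcome regression (OR) model. An estimator is doubly robust if either justification suffices for consistency. Augmented inverse probability weighting \citep[AIPW;][]{robins} and calibration of inverse probability weights \citep{deville} have this property. Both allow a function $q(x)$ that weights the units in the regression fit \citep{magee} or in the calibration distance, and a fixed choice of $q$ does not affect double robustness.

One line of research uses such freedom to reduce the variance when the RP model is the correct one \citep{rubin,cao,tan}. Less is known when only the OR model is correct. \citet{lyu} treat that case by augmenting the propensity model with finitely many adjustment covariates. \citet{kkq}, hereafter KKQ, select $q$ by minimizing the OR variance. They do so for AIPW and for generalized entropy calibration (GEC), which adds a debiasing constraint and a Neyman-orthogonal constraint to covariate balance. Their optimality is relative to a chosen parametric class, and their limit theory holds $q$ fixed. Two questions remain. How much can the best $q$ gain? Is an estimator that searches for it still doubly robust?

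In this paper, we answer both questions for a linear OR model with a known working variance and covariates with a continuous density on a compact connected set. For AIPW, the optimal $q$ has an explicit form. Under nondegeneracy conditions that cover the usual logistic model, its gain grows like the square root of the imbalance left by the RP model, whereas the gain of a fixed $q$ is at most linear. A correct RP model still leaves a sampling imbalance of order $N^{-1/2}$, and tuning converts it into an error of order $N^{-1/4}$. We derive the limit law of this error, and the exact rate when the range of $q$ is restricted.

For GEC with the common entropies, the two added constraints enlarge the set of weights that can be reached by varying $q$. For a generic true propensity score, the optimal variance equals the lower bound for all calibration weights in the domain of the entropy. For the same reason, the fully tuned estimator has a limit that does not depend on the RP model, and it can be inconsistent when that model is correct. These results do not contradict the theorems of KKQ for fixed $q$.

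Our starting point is classical. For a fixed design, weighted least squares solutions are described by sign patterns and are bounded uniformly in the weights \citep{gilstein,stewart,hanke,forsgren}. Those bounds depend on the design and give no statistical rates. Thin slabs around a hyperplane also produce the nonstandard rates of \citet{kimpollard}, through a different mechanism. To our knowledge, the square-root law, the rates and limit law for the tuned estimator, and the results for GEC are new.

Section \ref{sec:aipw} solves the optimization problem for AIPW, and Section \ref{sec:gec} treats GEC. Section \ref{sec:stat} studies the tuned estimators. Section \ref{sec:geo} explains the geometry and gives a consistency result for arbitrary bounded basis functions. Section \ref{sec:con} concludes. The proofs are in the supplementary material (SM) that follows the references.

\section{Optimal AIPW weights}\label{sec:aipw}

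Let $(x_i,y_i,\delta_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y,\delta)$, where $Y$ is observed when $\delta=1$ and $\delta\perp Y\mid X$. The target is $\theta=\E(Y)$. Write $\pi_0(x)=\PP(\delta=1\mid x)$ and $m(x)=\E(Y\mid x)$. The OR model states that $m=b^\T\beta$ for a basis $b(x)\in\R^p$ and that $\Var(Y\mid x)$ is proportional to a known function $v(x)$. The RP model $\pi(x;\phi)$ is fitted by $\hat\phi$, with probability limit $\phi^*$. Put $\hat\pi=\pi(\cdot;\hat\phi)$ and $\pi^*=\pi(\cdot;\phi^*)$. The RP model is correct if $\pi_0=\pi^*$.

We use one notation for two problems. At the \emph{population level}, $P$ is the law of $X$, $\varpi=\pi_0$ and $\phi=\phi^*$. At the \emph{sample level}, $P$ is the empirical measure, $\varpi(x_i)=\delta_i$ and $\phi=\hat\phi$. In both cases,
\[
P[\psi]=\int\psi\,dP,\qquad \mu[\psi]=P[\varpi\psi],\qquad d=1/\pi(\cdot;\phi),\qquad a=P[b]-\mu[db].
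\]
Thus $a$ is the imbalance left by the initial weights $d$. A hat marks the sample level when needed.

Weights $\omega$ are \emph{calibrated} if $\mu[\omega b]=P[b]$, and their estimator is $\hat\theta(\omega)=N^{-1}\sum_i\delta_i\omega_iy_i$. Under the OR model, calibrated weights that depend only on $\{(x_i,\delta_i)\}$ give a conditional variance proportional to $L(\omega)/N$, where
\begin{equation}\label{L}
L(\omega)=\mu[v\omega^2].
\end{equation}
This is the criterion in Section 2.1 and Remark 1 of KKQ when the variance function is known. We impose the following conditions.

\begin{condition}\label{c1}
$X\in\R^{p_0}$ has a Lebesgue density that is continuous on $\R^{p_0}$, with compact connected support $\X$. The basis $b(x)$ consists of $1$ and the first $p-1$ coordinates of $x$.
\end{condition}

\begin{condition}\label{c2}
The functions $\pi_0$, $v$ and $m$ are continuous on $\X$, with $0<\pi_0<1$ and $v>0$, and $\Var(Y\mid x)$ is bounded.
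\end{condition}

\begin{condition}\label{c3}
For $\phi$ near $\phi^*$, $\pi(x;\phi)\in(0,1)$ and $\partial_\phi\pi(x;\phi)$ are jointly continuous. The estimate $\hat\phi$ depends only on $\{(x_i,\delta_i)\}$, and $\hat\phi-\phi^*=O_p(N^{-1/2})$.
\end{condition}

Condition \ref{c1} is the substantive one, since it gives a slab of width $s$ a mass of order $s$. Conditions \ref{c2} and \ref{c3} assume neither model to be correct. Every selected function $\hat q$ below depends only on $\{(x_i,\delta_i)\}$.

\subsection{Form of the optimum}

The AIPW estimator with regression weight function $q$ is $\hat\theta(\omega_q)$, where
\begin{equation}\label{wq}
\omega_q=d+q\,b^\T M_q^{-1}a,\qquad M_q=\mu[qbb^\T].
\end{equation}
We let $q$ range over all bounded nonnegative functions with $M_q$ nonsingular. If $a=0$, then $\omega_q=d$ for every $q$. Otherwise, a hyperplane separates the units whose weights rise from those whose weights fall.

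For a unit vector $\alpha$ and $\gamma\in\R^p$, define
\[
q_{\alpha,\gamma}=\Big(\frac{\gamma^\T b/v-d}{\alpha^\T b}\Big)_+,\qquad
\omega_{\alpha,\gamma}=d+q_{\alpha,\gamma}\,\alpha^\T b,
\]
with $q_{\alpha,\gamma}=0$ where $\alpha^\T b=0$. So $\omega_{\alpha,\gamma}$ is the larger of $d$ and $\gamma^\T b/v$ on one side of the hyperplane and the smaller on the other. The following theorem shows that no other shapes are needed.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1}--\ref{c3}. At either level, if $a\ne0$ and $M_1$ is nonsingular, then
\[
\inf_qL(\omega_q)=\inf\{L(\omega_{\alpha,\gamma}):\ \omega_{\alpha,\gamma}\text{ is calibrated}\}.
\]
The infimum on the left is unchanged if $q$ is restricted to the $2p$-parameter family
\begin{equation}\label{family}
q=\min\{K,\max(K^{-1},q_{\alpha,\gamma})\},\qquad \|\alpha\|=1,\quad\gamma\in\R^p,\quad K\ge1 .
\end{equation}
\end{theorem}

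\begin{remark}
Among all calibrated weights, $L$ is minimized by the generalized least squares weights $\omega_{\rm GLS}$, which have the form $\gamma^\T b/v$. At the population level, $\inf_qL(\omega_q)=L(\omega_{\rm GLS})$ if and only if $(\omega_{\rm GLS}-d)\,\alpha^\T b\ge0$ almost everywhere for some unit $\alpha$. Sufficiency follows from Theorem \ref{t1}. For necessity, use $L(\omega_q)-L(\omega_{\rm GLS})=\mu[v(\omega_q-\omega_{\rm GLS})^2]$ and take a limit of the separating hyperplanes.
\end{remark}

\subsection{Size of the gain}

For a unit vector $\alpha$, let $\sigma_\alpha$ be the measure on the hyperplane $\{\alpha^\T b=0\}$ given by
\[
\sigma_\alpha[\psi]=\lim_{s\downarrow0}\frac1{2s}\E\big[\pi^*\psi\,1\{|\alpha^\T b|\le s\}\big]
\]
for continuous $\psi$. For a continuous function $h$, put
\begin{equation}\label{J}
J_h(\alpha)=\min_\beta\sigma_\alpha\big[|h-\beta^\T b|^3/v\big],\qquad
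\Phi_h(z)=\Big\{\frac83\max_{\|\alpha\|=1}J_h(\alpha)\,\alpha^\T z\Big\}^{1/2}.
\end{equation}
We omit the subscript when $h$ is $h^*=v/\pi^*$, and write $e_\alpha=h^*-\beta_\alpha^\T b$ for the residual attaining $J(\alpha)$. Thus $J(\alpha)$ measures the nonlinearity of $v/\pi^*$ along the hyperplane.

\begin{theorem}\label{t2}
Assume Conditions \ref{c1}--\ref{c3}. Fix the law of $X$, $\pi^*$ and $v$, and let $\|\pi_0-\pi^*\|_\infty\to0$. At the population level,
\[
L(d)-\inf_qL(\omega_q)=\Phi(a)+o(\|a\|^{1/2}).
\]
If $J\not\equiv0$, then $\Phi^2$ is a norm on $\R^p$, so the gain is of exact order $\|a\|^{1/2}$.
\end{theorem}

By (\ref{wq}), a fixed $q$ changes $L$ by $O(\|a\|)$. When $J\not\equiv0$, it therefore captures a vanishing fraction of the available gain near a correct RP model.

\section{Optimal entropy calibration}\label{sec:gec}

Let $G$ be a strictly convex entropy on an interval $\mathcal V$, with $g=G'$ and $f=g^{-1}$. Let $u=u(x;\phi)\in\R^k$, $k\ge2$, have first component $g\{1/\pi(x;\phi)\}$ and remaining components $\partial_\phi g\{1/\pi(x;\phi)\}$. For $q$ bounded away from zero and infinity, the GEC weights $\omega^G_q$ of KKQ minimize $\mu[G(\omega)/q]$ subject to
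\begin{equation}\label{gec}
\mu[\omega b]=P[b],\qquad \mu[\omega u/q]=P[u/q].
\end{equation}
The second equation contains the debiasing and orthogonal constraints. By convexity, weights satisfying (\ref{gec}) solve this problem whenever
\begin{equation}\label{foc}
g(\omega)=\eta^\T u+q\,\lambda^\T b
\end{equation}
for some $\eta$ and $\lambda$. Infima over $q$ refer to those $q$ for which a solution exists.

\begin{condition}\label{c4}
(i) $\mathcal V=(\nu,\infty)$ with $0\le\nu\le1$, and $G''$ is continuous and positive on $\mathcal V$. The function $g$ tends to $-\infty$ at $\nu$ and has no zero in $(1,\infty)$. (ii) $\PP\{\eta^\T u(X;\phi^*)=0\}=0$ for every $\eta\ne0$.
\end{condition}

Part (i) covers every entropy in Table 1 of KKQ except the R\'enyi entropies with positive index. For a logistic model and these entropies, $u$ is analytic in $x$, so part (ii) only asks that its components be linearly independent.

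No choice of $q$ can improve on the minimizer of $L$ over all calibrated weights $\omega\ge\nu$. As shown in the SM, at the population level this minimizer is
\begin{equation}\label{wo}
\omega^\circ=\max(\nu,\gamma_\circ^\T b/v)
\end{equation}
for some $\gamma_\circ$. It does not involve the RP model, and it equals $\omega_{\rm GLS}$ when $\omega_{\rm GLS}\ge\nu$.

Let $\Pi$ be the set of continuous $\pi_0:\X\to(0,1)$ that satisfy the likelihood equation
\[
\E\big[(\pi_0-\pi^*)\,\partial_\phi\,{\rm logit}\,\pi(X;\phi^*)\big]=0,
\]
with the uniform metric. For a logistic model, these are the true propensity scores under which the maximum likelihood estimate tends to $\phi^*$.

\begin{theorem}\label{t3}
Assume Conditions \ref{c1}--\ref{c4}. For every $\pi_0$ in a dense $G_\delta$ subset of $\Pi$,
\[
\inf_qL(\omega_q^G)=L(\omega^\circ)
\]
at the population level. If $h^*$ is not in the span of $b$, the gain $L(d)-L(\omega^\circ)$ stays bounded away from zero as $\|\pi_0-\pi^*\|_\infty\to0$.
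\end{theorem}

At $\pi_0=\pi^*$, every $q$ gives $\omega_q^G=d$. So when $h^*$ is nonlinear, the optimal GEC variance is discontinuous at a correct RP model. For a generic small misspecification, it is strictly below the optimal AIPW variance of Theorem \ref{t2}.

\section{Statistical properties}\label{sec:stat}

We now select $q$ by minimizing $\hat L$ and allow the OR model to be wrong.

\begin{condition}\label{c5}
The RP model is correct, $\sqrt N\hat a\overset{d}{\to}Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $J\not\equiv0$.
\end{condition}

For example, take $v\equiv1$, $p\ge3$, and a correct linear logistic model with nonzero slope, fitted by maximum likelihood. Then $\Sigma$ could be singular only if $c^\T b/\pi^*$ were affine in $x$ for some $c\ne0$, which is impossible. Also $J(\alpha)>0$ for any hyperplane that meets the set of positive density and on which $\pi^*$ is not constant. Condition \ref{c5} excludes estimates $\hat\phi$ that force $\hat a=0$, for which $q$ has no effect.

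The following theorem gives the limit law of the tuned AIPW estimator.

\begin{theorem}\label{t4}
Assume Conditions \ref{c1}--\ref{c3} and \ref{c5}, and let $\hat L(\omega_{\hat q})\le\inf_q\hat L(\omega_q)+o_p(N^{-1/4})$. Almost surely, $J(\alpha)\alpha^\T Z$ has a unique maximizer $\alpha=\alpha(Z)$ on the unit sphere, and
\begin{equation}\label{limit}
N^{1/4}\{\hat\theta(\omega_{\hat q})-\theta\}\overset{d}{\to}
T_m=-\Big\{\frac{3\,\alpha^\T Z}{2J(\alpha)}\Big\}^{1/2}\sigma_\alpha\big[m\,e_\alpha|e_\alpha|/v\big].
\end{equation}
In particular, $T_{h^*}=-\frac34\Phi(Z)<0$ almost surely.
\end{theorem}

The limit is linear in $m$ and vanishes under the OR model. For any $m$, the limit $T_{m+ch^*}$ is almost surely nonzero for all but countably many $c$. In that case, an interval of length $O_p(N^{-1/2})$ around the estimator has coverage tending to zero. By Theorem \ref{t1}, this already happens when $q$ is tuned over the fixed-dimensional family (\ref{family}).

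A natural safeguard is to limit the range of $q$. The next theorem quantifies its effect.

\begin{theorem}\label{t5}
Assume Conditions \ref{c1}--\ref{c3} and a correct RP model. Let $\hat q$ minimize $\hat L(\omega_q)$ subject to $1\le q\le K_N$. Then
\[
\hat\theta(\omega_{\hat q})-\theta=O_p(\rho_N),\qquad \rho_N=\min(K_N^{1/3}N^{-1/2},N^{-1/4}).
\]
If also Condition \ref{c5} holds, $K_N\to\infty$ and $m=h^*$, the rate is exact: for every sequence $c_N\downarrow0$,
$\PP\{\hat\theta(\omega_{\hat q})-\theta<-c_N\rho_N\}\to1$.
\end{theorem}

A bounded range thus preserves the root-$N$ rate. The same argument shows that it need not preserve the centering, even for a small class such as the powers of $\hat\pi$ used by KKQ.

\begin{corollary}\label{cor}
Assume Conditions \ref{c1}--\ref{c3}, a correct RP model and $m=h^*$. Let $\hat q$ minimize $\hat L(\omega_q)$ over any class containing $q_1,\ldots,q_l$, where $l$ is fixed and these functions lie between fixed positive constants. Then
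\[
\hat\theta(\omega_{\hat q})\le\min_{j\le l}\hat\theta(\omega_{q_j})+o_p(N^{-1/2}).
\]
\end{corollary}

If the candidates are jointly asymptotically normal with mean $\theta$ and are not all asymptotically equivalent, the limit law of their rescaled minimum has a negative mean. Tuning then introduces a first-order bias.

For GEC, unrestricted tuning affects consistency itself.

\begin{theorem}\label{t6}
Assume Conditions \ref{c1}--\ref{c4}, and let $\hat L(\omega^G_{\hat q})\le\inf_q\hat L(\omega^G_q)+o_p(1)$. Whether or not either model is correct,
\[
\hat\theta(\omega_{\hat q}^G)\overset{p}{\to}\E[\pi_0\,\omega^\circ m].
\]
If the RP model is correct and $m=h^*$ is not in the span of $b$, this limit is strictly less than $\theta$.
\end{theorem}

Unlike Theorem \ref{t3}, this result needs no genericity. When $\omega_{\rm GLS}\ge\nu$, the limit is that of the generalized least squares prediction estimator.

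\section{Geometric interpretation}\label{sec:geo}

For a unit vector $\alpha$, let $S_\alpha$ be the cone of functions $r\in L^2(\mu)$ of the form $q\,\alpha^\T b$ with $q\ge0$. Every AIPW adjustment $r=\omega_q-d$ belongs to such a cone, and calibration gives
\begin{equation}\label{budget}
\mu\big[|r|\,|\alpha^\T b|\big]=\alpha^\T a\le\|a\|.
\end{equation}
The imbalance acts as a budget, and changing a weight costs in proportion to the unit's distance from the hyperplane. Changes of order one on a slab of width $s$ cost $s^2$ and lower $L$ by order $s$. This is the source of the square root in Theorem \ref{t2} and the fourth root in Theorem \ref{t4}.

The cones do not depend on the entropy. The weighted Bregman projection of $d$ onto the balancing constraint alone satisfies $g(\omega)=g(d)+q\lambda^\T b$, so its adjustment also lies in some $S_\alpha$. This sign property protects consistency without Condition \ref{c1}.

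\begin{theorem}\label{t7}
Let $X$ have any distribution, and let the basis $b$, the mean $m$ and $\Var(Y\mid x)$ be bounded. Suppose $\hat a\overset{p}{\to}0$ and $\hat\theta(d)\overset{p}{\to}\theta$, where $d$ depends only on $\{(x_i,\delta_i)\}$. Let $\omega=d+r$ be calibrated weights depending only on $\{(x_i,\delta_i)\}$, with $r\in\bigcup_\alpha S_\alpha$ and $\hat\mu[r^2]=O_p(1)$. Then $\hat\theta(\omega)\overset{p}{\to}\theta$.
\end{theorem}

GEC escapes this theorem because (\ref{foc}) compares $\omega$ with $f(\eta^\T u)$ and not with $d$. Its added constraints are weighted by $1/q$, so a few units with very small $q$ can satisfy them on behalf of the whole sample. The function $f(\eta^\T u)$ can then move far from $d$, which frees the remaining weights.

\section{Conclusion}\label{sec:con}

We have determined the optimal variance available from the weight function, for AIPW and generically for GEC, and the behavior of the estimators that pursue it. In the setting studied, full tuning leaves AIPW doubly robust for consistency but not at the root-$N$ rate, and it removes the double robustness of GEC.

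The exact rates rely on Condition \ref{c1} and a known working variance. We have not treated selection based on squared residuals, nor GEC with a restricted range of $q$. Rates for nonlinear bases, whose level sets can have different slab masses, also remain open.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries}

Throughout, $C$ denotes a constant, $\alpha$ is a unit vector, $\hat h=v/\hat\pi$ and $\mu^*[\psi]=\E[\pi^*\psi]$. We use two standard facts about finite convex functions.

\smallskip\noindent
(F1) Pointwise convergence on an open convex set is locally uniform \citep[Theorem 10.8]{rock}. Hence, if the limit has compact sublevel sets, the functions eventually attain their minima, and the minima converge.

\smallskip\noindent
(F2) Let $F_\alpha(c)$ be convex in $c$ and continuous in $\alpha$ on a compact set. If $F_\alpha(0)$ has a unique maximizer, then $\max_\alpha F_\alpha$ has the same subdifferential at $0$ as that member \citep[Section D.4.4]{hl}.

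\smallskip
Let $\varphi(x,t)$ be bounded, measurable, continuous in $x$, and zero for large $|t|$. If $\alpha_j\to\alpha$ and $0<s_j\to0$, then
\begin{equation}\label{slab}
s_j^{-1}\mu^*\big[\varphi(x,\alpha_j^\T b/s_j)\big]\to\int\sigma_\alpha[\varphi(\cdot,t)]\,dt .
\end{equation}
Indeed, if $\alpha^\T b\equiv\pm1$, both sides eventually vanish. Otherwise some coordinate of $x$ has a nonzero coefficient in $\alpha^\T b$. Replace it by the variable $t=\alpha_j^\T b/s_j$ and apply dominated convergence, using the continuous, compactly supported density. The same substitution shows that $\sigma_\alpha$ has a continuous density on its hyperplane and is weakly continuous in $\alpha$. It also gives $\mu^*(|\alpha^\T b|\le s)\le Cs$ for all $\alpha$ and $s$, since $|\alpha^\T b|\ge1/2$ on $\X$ when the slope part of $\alpha$ is small.

If $\sigma_\alpha\ne0$, it charges a relatively open part of the hyperplane. Therefore
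\begin{equation}\label{inj}
\beta^\T b=0\quad\sigma_\alpha\text{-a.e.}\quad\text{only if $\beta$ is a multiple of $\alpha$.}
\end{equation}
It follows that $J_h$ is continuous. To see this, let $\alpha_j\to\alpha$. If $\sigma_\alpha=0$, take $\beta=0$ to get $J_h(\alpha_j)\to0$. Otherwise we may restrict $\beta$ to $\alpha^\perp$ in the definition of $J_h(\alpha_j)$ for large $j$, and (F1) applies by (\ref{inj}). The first-order condition for $\beta_\alpha$ gives
\begin{equation}\label{normal}
\sigma_\alpha[b\,e_\alpha|e_\alpha|/v]=0,\qquad \sigma_\alpha[h^*e_\alpha|e_\alpha|/v]=J(\alpha).
\end{equation}

Finally, if $r$ depends only on $\{(x_i,\delta_i)\}$, the conditional Chebyshev inequality gives
\begin{equation}\label{dec}
\hat\theta(d+r)=\hat\theta(d)+\hat\mu[mr]+O_p(N^{-1/2})\,\hat\mu[r^2]^{1/2}.
\end{equation}
Condition \ref{c3} gives $\|\hat h-h^*\|_\infty=O_p(N^{-1/2})$. Under a correct RP model, $\hat\theta(d)-\theta$ and $\hat a$ are also $O_p(N^{-1/2})$.

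\section{Proof of Theorem \ref{t1}}

Call $r$ \emph{feasible} if $\mu[rb]=a$. For continuous $h$, define
\begin{align*}
\Gamma(h)&=\sup\Big\{\mu[-2hr-vr^2]:\ r\in\textstyle\bigcup_\alpha S_\alpha\text{ is feasible}\Big\},\\
\Psi_\alpha(\gamma)&=\mu\big[v^{-1}\{\sgn(\alpha^\T b)(\gamma^\T b-h)\}_+^2\big]-2\gamma^\T a .
\end{align*}
For feasible $r\in S_\alpha$, pointwise maximization gives
\begin{equation}\label{dual}
\mu[-2hr-vr^2]=\mu[2(\gamma^\T b-h)r-vr^2]-2\gamma^\T a\le\Psi_\alpha(\gamma).
\end{equation}
The pointwise maximizer is
\[
r_{\alpha,\gamma}=v^{-1}\sgn(\alpha^\T b)\{\sgn(\alpha^\T b)(\gamma^\T b-h)\}_+ .
\]
The function $\Psi_\alpha$ is convex with gradient $2(\mu[r_{\alpha,\gamma}b]-a)$. So at a stationary point, $r_{\alpha,\gamma}$ is feasible and attains equality in (\ref{dual}).

A stationary point exists whenever $S_\alpha$ contains a feasible $r$. At the sample level, it is given by the multiplier of a strictly convex quadratic program with linear constraints. At the population level, $\Psi_\alpha$ is coercive. Otherwise it would be nonincreasing along a ray with direction $\gamma\ne0$, which forces $\sgn(\alpha^\T b)\gamma^\T b\le0$ a.e.\ and $\gamma^\T a\ge0$. But then $\gamma^\T a=-\mu[|r||\gamma^\T b|]<0$, because $r\ne0$ and $\gamma^\T b\ne0$ a.e.

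Now take $h=vd$. Then $L(d)-L(d+r)=\mu[-2hr-vr^2]$ and $d+r_{\alpha,\gamma}=\omega_{\alpha,\gamma}$. We have shown that each feasible $r\in\bigcup_\alpha S_\alpha$, and so each $\omega_q-d$, is matched or improved by a calibrated $\omega_{\alpha,\gamma}$.

Conversely, let $\omega_{\alpha,\gamma}$ be calibrated. Write $q=q_{\alpha,\gamma}$, and let $q_K$ be its clipped version (\ref{family}). Then
\[
\omega_{q_K}=d+q_K\alpha^\T b+q_Kb^\T M_{q_K}^{-1}c_K,\qquad c_K=\mu[(q-q_K)(\alpha^\T b)b].
\]
As $K\to\infty$, the first two terms converge boundedly to $\omega_{\alpha,\gamma}$. The squared $L^2(\mu)$ norm of the third is at most $(\sup q_K)\|M_{q_K}^{-1}\|\|c_K\|^2$.

At the sample level, $\sup q_K=O(1)$, $M_{q_K}\succeq M_1/K$ and $c_K=O(1/K)$. At the population level, $\sup q_K\le K$ and $M_{q_K}\succeq M_{\min(q,1)}\succ0$, since $q>0$ on a set of positive measure. Moreover, $q\alpha^\T b$ is bounded, so $q>K$ only on a slab of mass $O(1/K)$, and again $c_K=O(1/K)$. In both cases the squared norm is $O(1/K)$, so $L(\omega_{q_K})\to L(\omega_{\alpha,\gamma})$. This proves the theorem, together with
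\begin{equation}\label{gain}
L(d)-\inf_qL(\omega_q)=\Gamma(vd).
\end{equation}

\section{Proofs of Theorems \ref{t2} and \ref{t4}}

Both theorems follow from one deterministic lemma.

\begin{lemma}\label{l1}
Let $\mu_j$ be measures on $\X$ with $\mu_j[bb^\T]\to\mu^*[bb^\T]$. Let $0<\epsilon_j\to0$ and $a_j=\epsilon_j^2z_j$ with $z_j\to z$. Let $h$ be continuous. Suppose that, for all $\beta\in\R^p$, $\tau>0$ and $\alpha_j\to\alpha$,
\begin{equation}\label{band}
\frac1{\epsilon_j}\mu_j\Big[\frac1v\Big\{\sgn(\alpha_j^\T b)(\beta^\T b-h)-\frac{\tau|\alpha_j^\T b|}{\epsilon_j}\Big\}_+^2\Big]
\to\frac{\sigma_\alpha[|h-\beta^\T b|^3/v]}{3\tau}.
\end{equation}
Then the value $\Gamma_j(h)$ computed from $(\mu_j,a_j)$ satisfies $\Gamma_j(h)/\epsilon_j\to\Phi_h(z)$.
\end{lemma}

\begin{proof}
Compute $\Psi$ from $(\mu_j,a_j)$. By (\ref{band}), if $\alpha_j\to\alpha$, then
\[
\epsilon_j^{-1}\Psi_{\alpha_j}(\beta-\tau\alpha_j/\epsilon_j)\to
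H_\alpha(\beta,\tau)=\frac{\sigma_\alpha[|h-\beta^\T b|^3/v]}{3\tau}+2\tau\alpha^\T z .
\]
When $\alpha^\T z\ge0$, we have $\inf H_\alpha=\{\frac83J_h(\alpha)\alpha^\T z\}^{1/2}$.

For the upper bound, choose feasible $r_j\in S_{\alpha_j}$ within $o(\epsilon_j)$ of the supremum. Along any subsequence with $\alpha_j\to\alpha$, (\ref{budget}) gives $\alpha^\T z\ge0$, and (\ref{dual}) gives
$\limsup\Gamma_j(h)/\epsilon_j\le\inf H_\alpha\le\Phi_h(z)$.

For the lower bound, the choice $q=1$ gives $\Gamma_j(h)\ge-C\epsilon_j^2$, which suffices if $\Phi_h(z)=0$. Otherwise fix a maximizer $\alpha$ in (\ref{J}), so that $J_h(\alpha)>0$ and $\alpha^\T z>0$. By (\ref{inj}), $H_\alpha$ has compact sublevel sets in $\alpha^\perp\times(0,\infty)$. By (F1), $\epsilon_j^{-1}\Psi_\alpha(\beta-\tau\alpha/\epsilon_j)$ eventually has a minimizer in this set, and its minimum tends to $\Phi_h(z)$. The vectors $\beta-\tau\alpha/\epsilon_j$ fill an open half-space, so the minimizer is a stationary point of $\Psi_\alpha$. Its value is therefore attained by a feasible $r\in S_\alpha$.
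\end{proof}

Since $\int\{\sgn(t)c-\tau|t|\}_+^2dt=|c|^3/(3\tau)$, (\ref{slab}) proves (\ref{band}) for $\mu_j=\mu^*$.

\begin{proof}[Proof of Theorem \ref{t2}]
Take $\pi_{0,j}\to\pi^*$ uniformly, with $a_j\ne0$. The integrand in (\ref{band}) is nonnegative and $\pi_{0,j}/\pi^*\to1$ uniformly, so (\ref{band}) holds for the corresponding $\mu_j$. Put $\epsilon_j=\|a_j\|^{1/2}$, and apply Lemma \ref{l1} and (\ref{gain}) along subsequences on which $a_j/\|a_j\|$ converges. The expansion follows because $\Phi$ is continuous and homogeneous of degree $1/2$.

The function $J$ is even and continuous. If $J\not\equiv0$, the vectors $J(\alpha)\alpha$ form a symmetric compact set that spans $\R^p$, and its support function is a norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $\epsilon=N^{-1/4}$ and $\hat r=\omega_{\hat q}-d$.

\emph{Step 1: the derivative of the limit.}
The convex function $z\mapsto\max_\alpha J(\alpha)\alpha^\T z$ is positive for $z\ne0$ and differentiable almost everywhere. Each maximizer supplies the subgradient $J(\alpha)\alpha$. Hence the maximizer is unique for almost every $z$, and so at $z=Z$ almost surely. Fix such a $z$ and its maximizer $\alpha$.

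The function $c\mapsto J_{h^*+cm}(\alpha)$ is convex. It is bounded above by the differentiable function $\sigma_\alpha[|e_\alpha+cm|^3/v]$, with equality at $c=0$. It therefore has derivative $3\sigma_\alpha[me_\alpha|e_\alpha|/v]$ at $0$. Applying (F2) to $J_{h^*+cm}(\alpha)(\alpha^\T z)_+$ gives
\begin{equation}\label{der}
\frac{d}{dc}\Phi_{h^*+cm}(z)\Big|_{c=0}=\Big\{\frac{6\,\alpha^\T z}{J(\alpha)}\Big\}^{1/2}\sigma_\alpha[me_\alpha|e_\alpha|/v].
\end{equation}

\emph{Step 2: the empirical slabs.}
For each integer $B$, consider the functions
\[
v^{-1}\min\big[B,\{\sgn(\alpha^\T b)(\gamma^\T b-h^*-cm)\}_+\big]^2,
\]
indexed by $(\alpha,\gamma,c)$. They are sums of products of half-space indicators and bounded monotone transforms of a finite-dimensional space of functions, multiplied by $v^{-1}$. They thus form a bounded Donsker class, also after multiplication by $\delta$ \citep[Sections 2.6 and 2.10]{vw}. Hence $\epsilon^{-1}\sup|\hat\mu-\mu^*|\overset{p}{\to}0$ over each class. For fixed $(\beta,c)$, one class contains all the integrands in (\ref{band}) with $h=h^*+cm$.

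\emph{Step 3: perturbing the criterion.}
With probability tending to one, any $r$ for which $\hat\mu[-2hr-vr^2]\ge-1$, with $h=\hat h$ or $h=h^*$, has $\hat\mu[r^2]\le C$. On this set the two objectives differ by $O_p(N^{-1/2})$ uniformly, and both suprema are at least $-o_p(1)$. By (\ref{gain}), $\hat r$ therefore attains $\hat\Gamma(h^*)$ within $o_p(\epsilon)$. Consequently, for every $c$,
\begin{equation}\label{sub}
\hat\Gamma(h^*+cm)\ge\hat\Gamma(h^*)-2c\,\hat\mu[m\hat r]-o_p(\epsilon),
\end{equation}
with a remainder that does not depend on $c$.

By Skorokhod's representation, we may assume that $\sqrt N\hat a\to Z$, $\hat\mu[bb^\T]\to\mu^*[bb^\T]$ and the countably many convergences in Steps 2 and 3 hold almost surely. Lemma \ref{l1} then gives $\hat\Gamma(h^*+cm)/\epsilon\to\Phi_{h^*+cm}(Z)$ for all $c$. Divide (\ref{sub}) by $\epsilon$, let $N\to\infty$, and then let $c$ tend to zero from each side. This shows that $-2\hat\mu[m\hat r]/\epsilon$ converges to (\ref{der}) at $z=Z$. Now (\ref{dec}) gives (\ref{limit}), and (\ref{normal}) gives the value of $T_{h^*}$.
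\end{proof}

\section{Proofs of Theorem \ref{t5} and Corollary \ref{cor}}

\emph{Upper bound.}
Write $K=K_N$ and $\hat r=\omega_{\hat q}-d=\lambda\hat q\,\alpha^\T b$ with a scalar $\lambda\ge0$. Slabs form a VC class, so $\hat\mu(|\alpha^\T b|\le s)\le Cs+O_p(N^{-1/2})$ uniformly in $\alpha$ and $s$. By (\ref{budget}),
\[
\hat\mu[|\hat r|]\le\hat\mu[|\hat r|1\{|\alpha^\T b|\le s\}]+\|\hat a\|/s .
\]
If $K\le N^{3/4}$, take $s=K^{-1/3}$. Since $\hat q\ge1$, (\ref{budget}) gives $\lambda=O_p(N^{-1/2})$. The first term is then $O_p(N^{-1/2}Ks^2)$, so both terms are $O_p(K^{1/3}N^{-1/2})$.

For any $K$, comparison with $q=1$ gives $\hat L(\omega_{\hat q})\le\hat L(d)+O_p(N^{-1/2})$. Hence
$\hat\mu[\hat r^2]\le O_p(1)(\hat\mu[|\hat r|]+N^{-1/2})$.
With $s=N^{-1/4}$, the Cauchy--Schwarz inequality gives $\hat\mu[|\hat r|]\le O_p(s^{1/2})\hat\mu[\hat r^2]^{1/2}+O_p(s)$. Together these imply
\begin{equation}\label{small}
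\hat\mu[|\hat r|]+\hat\mu[\hat r^2]=O_p(N^{-1/4}).
\end{equation}
The upper bound follows from (\ref{dec}).

\emph{Lower bound.}
We may enlarge $c_N$ so that $c_N\ge N^{-1/4}$. Put $s=\max(K^{-1/3},N^{-1/4}c_N^{-1/2})$. Then $s\to0$, $s^2\sqrt N\to\infty$ and $s^{-1}N^{-1/2}\ge c_N^{1/2}\rho_N$.

Fix $\alpha$ with $J(\alpha)>0$. Let $\psi$ be a positive multiple of $e_\alpha|e_\alpha|/v$ with $|\psi|\le1$. Put $t=\alpha^\T b$ and
\[
q=1+\tfrac12(s^{-3}-1)1\{|t|\le s\}\{1-\sgn(t)\psi\}\in[1,K].
\]
The weights (\ref{wq}) are invariant under a change of basis. Use $\tilde b=(t,s\,b_\perp^\T)^\T$, where $b_\perp$ lists the coordinates of $b$ in $\alpha^\perp$. The imbalance becomes $(\alpha^\T\hat a,s\,\hat a_\perp^\T)^\T$. By (\ref{slab}), (\ref{normal}) and Chebyshev's inequality,
\[
\hat\mu[q\tilde b\tilde b^\T]\overset{p}{\to}
\begin{pmatrix}\mu^*[t^2]+\frac13\sigma_\alpha[1]&0\\0&\sigma_\alpha[b_\perp b_\perp^\T]\end{pmatrix},\qquad
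s\,\hat\mu[q\tilde b\hat h]\overset{p}{\to}
\begin{pmatrix}-\frac12\sigma_\alpha[\psi h^*]\\ \sigma_\alpha[b_\perp h^*]\end{pmatrix}.
\]
The matrix is nonsingular by (\ref{inj}), and $\sigma_\alpha[\psi h^*]>0$. So $r=\omega_q-d$ satisfies, for a constant $\kappa>0$,
\[
\hat\mu[\hat hr]=-s^{-1}\{\kappa\,\alpha^\T\hat a+o_p(N^{-1/2})\}.
\]
Also,
\[
\hat\mu[vr^2]\le O_p(N^{-1})\hat\mu[q^2\|\tilde b\|^2]=O_p(s^{-3}N^{-1})=o_p(s^{-1}N^{-1/2}).
\]
The same construction applies to $-\alpha$. Since $\hat q$ is at least as good as both choices,
\[
2\hat\mu[\hat h\hat r]\le\hat L(\omega_{\hat q})-\hat L(d)\le-2s^{-1}N^{-1/2}\{\kappa|\alpha^\T\sqrt N\hat a|+o_p(1)\}.
\]
For $m=h^*$, (\ref{dec}) gives $\hat\theta(\omega_{\hat q})-\theta=\hat\mu[\hat h\hat r]+O_p(N^{-1/2})$. The claim follows because $\alpha^\T Z\ne0$ almost surely and $c_N^{1/2}/c_N\to\infty$. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
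Each $r_j=\omega_{q_j}-d$ is uniformly $O_p(N^{-1/2})$. So (\ref{small}) holds, with $q_1$ as the comparison function. Moreover,
\[
2\hat\mu[\hat h\hat r]\le\hat L(\omega_{\hat q})-\hat L(d)\le2\hat\mu[\hat hr_j]+O_p(N^{-1}).
\]
By (\ref{dec}) and (\ref{small}), $\hat\theta(d+r)=\hat\theta(d)+\hat\mu[\hat hr]+o_p(N^{-1/2})$ for both $r=\hat r$ and $r=r_j$.
\end{proof}

\section{Proofs of Theorems \ref{t3} and \ref{t6}}

We first verify (\ref{wo}). The concave function
\[
\gamma\mapsto\mu\big[\min_{w\ge\nu}\{vw^2-2(w-\pi_0^{-1})\gamma^\T b\}\big]
\]
is differentiable. It is at most $C-2c\,\mu[|\gamma^\T b|]$, as is seen by taking $w=\pi_0^{-1}+c\,\sgn(\gamma^\T b)$ with $c>0$ small. It therefore has a maximizer $\gamma_\circ$, and stationarity says that (\ref{wo}) is calibrated. For $\omega\ge\nu$, we have pointwise
\begin{equation}\label{quad}
v\omega^2\ge v(\omega^\circ)^2+2\gamma_\circ^\T b\,(\omega-\omega^\circ)+v(\omega-\omega^\circ)^2,
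\end{equation}
so $\omega^\circ$ is the unique minimizer.

Vectors \emph{positively span} $\R^k$ if their nonnegative combinations fill $\R^k$. This property persists under small perturbations. In the next lemma, sample weights are given auxiliary values at the nonrespondents.

\begin{lemma}\label{l2}
At either level, let $\omega$ be calibrated with values in a compact subset of $\mathcal V$. Suppose there are $\eta\in\R^k$ and disjoint sets $A_1,\ldots,A_l$, with union $A$, such that
\begin{enumerate}
\item[(a)] $g(\omega)=\eta^\T u$ on $A$ and $g(\omega)\le\eta^\T u-1$ off $A$;
\item[(b)] the vectors $P[(\varpi\omega-1)u1_{A_i}]$ positively span $\R^k$;
\item[(c)] $\mu[bb^\T1_{A^c}]$ is nonsingular.
\end{enumerate}
Then $\omega$ is a uniform limit of GEC weights.
\end{lemma}

\begin{proof}
By (b), some combination of these vectors with coefficients $t^0\in(0,\infty)^l$ vanishes. For $(s,t)$ near $(0,t^0)$, put $\omega_{s,t}=f(\eta^\T u-s/t_i)$ on $A_i$ and $\omega_{s,t}=\omega+\beta^\T b$ off $A$. By (c), calibration determines $\beta$ as a continuously differentiable function of $(s,t)$, which vanishes at $s=0$.

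Put $q=\eta^\T u-g(\omega_{s,t})$. It equals $s/t_i$ on $A_i$ and is at least $1/2$ off $A$. For $s>0$, it is thus an admissible weight function, and (\ref{foc}) holds with $\lambda^\T b=-1$. The remaining constraint in (\ref{gec}), multiplied by $s$, reads
\[
\sum_{i=1}^lt_iP[(\varpi\omega_{s,t}-1)u1_{A_i}]+sP[(\varpi\omega_{s,t}-1)uq^{-1}1_{A^c}]=0 .
\]
The left side is continuously differentiable and vanishes at $(0,t^0)$. Its derivative in $t$ there has rank $k$ by (b). The implicit function theorem gives solutions $t(s)\to t^0$ as $s\downarrow0$, and $\omega_{s,t(s)}\to\omega$ uniformly.
\end{proof}

\emph{Step 1: choice of $\eta$.}
Write $u^*=u(\cdot;\phi^*)$. By Condition \ref{c4}, $u_1^*$ has a constant nonzero sign and $u_2^*/|u_1^*|$ has a continuous distribution. Given an integer $j\ge1$, let $c$ be its upper $1/(2j)$ quantile. Choose $\eta$ so that $\eta^\T u^*=\Lambda(c|u_1^*|-u_2^*)$. For large $\Lambda$,
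\begin{equation}\label{cap}
\PP\{\eta^\T u^*(X)\le j\}<1/j,
\end{equation}
and $\eta^\T u^*-g(1/\pi_0)$ takes both signs. Since $\X$ is connected, this difference vanishes at some $x^0\in\X$. By Condition \ref{c4}(ii), every neighborhood of $x^0$ in $\X$ contains points $x^1,\ldots,x^k$ at which the values of $u^*$ form a basis. Choose them so close to $x^0$ that $f(\eta^\T u^*)$ is defined there and
\begin{equation}\label{near}
1<f(\eta^\T u^*)<1+1/\pi_0 .
\end{equation}

\emph{Step 2: the sets $A_i$ in the sample.}
With probability tending to one, any fixed neighborhood of each of $x^1,\ldots,x^k$ contains a respondent and a nonrespondent. Take these $2k$ units as singleton sets, with $\omega=f(\eta^\T u)$ on them. Since $u(\cdot;\hat\phi)\to u^*$ uniformly in probability, the vectors in (b) are positive multiples of vectors close to $\pm u^*(x^1),\ldots,\pm u^*(x^k)$. So (b) holds when the neighborhoods are small.

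\emph{Step 3: the sets $A_i$ in the population.}
Let $O_j$ consist of the $\pi_0\in\Pi$ with the following property. There are an $\eta$ satisfying (\ref{cap}) and finitely many points of $\X$ satisfying (\ref{near}), at which the vectors $\{\pi_0f(\eta^\T u^*)-1\}u^*$ positively span $\R^k$. This set is open.

To see that it is dense, fix $\pi_0\in\Pi$ and a small $\zeta>0$. Choose the points of Step 1, and a distinct nearby companion for each, so that $|1/f(\eta^\T u^*)-\pi_0|<\zeta/2$ at all $2k$ points. Let $\chi$ be continuous with $|\chi|\le\zeta$, equal to $\zeta$ at the original points and to $-\zeta$ at their companions. If its support is small enough, its $L^2(P)$ projection $\chi'$ on the components of $\partial_\phi\,{\rm logit}\,\pi(\cdot;\phi^*)$ has $\|\chi'\|_\infty<\zeta/2$. Then $\pi_0+\chi-\chi'$ lies in $\Pi$, still satisfies (\ref{near}), and gives opposite signs within each pair. It therefore lies in $O_j$.

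The space $\Pi$ is an open subset of a closed affine subspace of $C(\X)$. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$. For $\pi_0$ in this set and any $j$, small disjoint neighborhoods of the points give sets $A_i$ satisfying (b) with $\omega=f(\eta^\T u)$.

\emph{Step 4: approximation of $\omega^\circ$.}
For small $\rho>0$, let $\omega^\rho$ be the population minimizer (\ref{wo}) with $\nu+\rho$ in place of $\nu$. Mixing $\omega^\circ$ with $1/\pi_0$ shows that $L(\omega^\rho)\to L(\omega^\circ)$ as $\rho\downarrow0$.

Fix $B>1+\max(\|\omega^\rho\|_\infty,\|1/\pi_0\|_\infty)$, and then a large $j>g(B)+2$. Take $\eta$ and $A$ from Step 2 or Step 3. The set $D=\{\eta^\T u\le g(B)+1\}$ contains $A$ and has $P$-measure at most $1/j+o_p(1)$. Here and below, the $o_p(1)$ terms are absent at the population level. Define
\[
\omega=f(\eta^\T u)\ \text{ on }A,\qquad
\omega=f(\eta^\T u-1)\ \text{ on }D\setminus A,\qquad
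\omega=\omega^\rho+\beta^\T b\ \text{ off }D,
\]
with $\beta$ chosen to make $\omega$ calibrated. Since $g(\nu+)=-\infty$ and $\eta^\T u$ is bounded, the weights on $D$ are well defined and lie in a compact subset of $(\nu,B]$. Hence $\|\beta\|\le C/j+o_p(1)$, with $C$ independent of $j$. For large $j$, the weights off $D$ lie in $[\nu+\rho/2,B]$, and (a) and (c) hold.

By Lemma \ref{l2}, the infimum of the criterion over $q$ is at most the population value $L(\omega^\rho)$ plus $C/j+o_p(1)$. Letting $j\to\infty$ and then $\rho\downarrow0$ bounds it by $L(\omega^\circ)+o_p(1)$.

\emph{Step 5: conclusion.}
GEC weights are calibrated and exceed $\nu$, so Step 4 and (\ref{quad}) prove the equality in Theorem \ref{t3}. Suppose $h^*$ is not in the span of $b$. Since $d>\nu$, we have $d\ne\omega^\circ$ at $\pi_0=\pi^*$, and so $L(\omega^\rho)<L(d)$ there for small $\rho$. For $\pi_0$ uniformly close to $\pi^*$, the weights $\omega^\rho\pi^*/\pi_0$ are calibrated and exceed $\nu$. The gap therefore persists, which completes the proof of Theorem \ref{t3}.

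For Theorem \ref{t6}, integrate (\ref{quad}) against $\hat\mu$. Calibration and the law of large numbers give
\[
\hat L(\omega_{\hat q}^G)\ge L(\omega^\circ)+\hat\mu[v(\omega_{\hat q}^G-\omega^\circ)^2]+o_p(1).
\]
By Step 4, the middle term is $o_p(1)$. The Cauchy--Schwarz inequality then gives $\hat\theta(\omega^G_{\hat q})=\hat\theta(\omega^\circ)+o_p(1)$, which has the stated limit. If $\pi_0=\pi^*$ and $m=h^*=vd$ is not in the span of $b$, the limiting bias is
\[
\mu[vd(\omega^\circ-d)]=-\tfrac12\big\{L(d)-L(\omega^\circ)+\mu[v(\omega^\circ-d)^2]\big\}<0 .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{t7}}

By (\ref{dec}), it suffices to prove $\hat\mu[|r|]\overset{p}{\to}0$. Suppose this fails. By the Glivenko--Cantelli theorem for VC classes, there is a sequence of realized samples along which $\hat\mu[|r|]\ge c>0$, $\hat\mu[r^2]\le C$, $\hat a\to0$, and
\[
\sup_{\alpha,s}\big|\hat\mu(0<|\alpha^\T b|\le s)-\mu(0<|\alpha^\T b|\le s)\big|\to0 .
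\]
Let $V\subset\R^p$ be a subspace of least dimension for which $\hat\mu[|r|1\{b\notin V\}]\to0$ along some subsequence. Such a subspace exists because $\R^p$ qualifies. Along that subsequence, $\hat\mu[rb1\{b\in V\}]\to0$.

Let $r\in S_{\alpha_N}$. On $\{b\in V\}$, we may replace $\alpha_N$ by its projection on $V$. This projection is eventually nonzero, because $r$ does not vanish on that set. Normalize it and pass to a subsequence converging to a unit vector $\alpha\in V$. The sign property and the boundedness of $b$ and $\hat\mu[|r|]$ give $\hat\mu[|r||\alpha^\T b|1\{b\in V\}]\to0$. Splitting at $|\alpha^\T b|=s$ and applying the Cauchy--Schwarz inequality,
\[
\limsup\hat\mu[|r|1\{b\in V,\ \alpha^\T b\ne0\}]\le\{C\mu(0<|\alpha^\T b|\le s)\}^{1/2}
\]
for every $s>0$. The right side tends to zero as $s\downarrow0$. Thus $V\cap\alpha^\perp$ also qualifies, contradicting the choice of $V$. \qed

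\end{document}
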